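# Fast NML Approximation for Bayesian Forests via Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Minimum Description Length* (MDL) principle compares model classes by code lengths, ideally those of the *Normalized Maximum Likelihood* (NML) distribution. The NML normalizing term is easy to compute for Naive Bayes models, but for Bayesian forests the known exact algorithms take time exponential in the numbers of values of the variables. We prove that the normalizing term of a forest equals a product of Naive Bayes terms, one for each node, divided by a product of multinomial terms, one for each edge, up to $\mathcal O(\log N)$ bits per edge. Here $N$ is the largest total number of values of a node and its neighbours. The only assumption is that, on every edge, the data size $n$ is at least the square of the smaller number of values. The error bound does not depend on $n$. For $m$ variables the product can be computed in $\mathcal O(mn^2+N^2)$ arithmetic operations.

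## 1 Introduction

The *Minimum Description Length* (MDL) principle [9] selects the model class that gives the data the shortest code. The code with the smallest worst-case regret is defined by the *normalized maximum likelihood* (NML) distribution [17, 18]. The difficulty in using it lies in its normalizing term, which is a sum over all data sets of the given size $n$.

For one multinomial variable this sum can be computed in linear time [10]. For Naive Bayes models, Mononen and Myllymäki [13] expressed it through a power of a generating function and obtained an $\mathcal O(n^2)$ algorithm. The natural next class is that of Bayesian forests. Exact algorithms exist for it [11, 15], but the exponent of $n$ in their running times grows with the numbers of values of the variables. Rissanen's expansion [17] concerns a fixed model as $n\to\infty$, and it contains an integral that remains to be computed. In structure learning the NML is therefore usually replaced by other criteria [19, 20].

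In this paper we show that the Naive Bayes case determines the forest case to high accuracy. Let the variable $v$ have $K_v$ values, and assume $n\ge\min(K_u,K_v)^2$ for every edge $uv$. Multiply the normalizing terms of the Naive Bayes models formed by each node and its neighbours, and divide by one multinomial term for each edge. The result is the normalizing term of the forest up to $\mathcal O(\log N)$ bits per edge, where $N$ is the largest total number of values in one of these Naive Bayes models. For comparison, an edge between two $K$-valued variables contributes about $(K^2/2)\log n$ for large $n$. The degrees and the numbers of values may be unbounded and unequal. We know of no published polynomial-time method with a comparable guarantee in this generality.

The formula would be exact if the row sums and column sums of a certain random table were independent. It is thus related to Good's independence heuristic for counting contingency tables [8]. That heuristic is correct up to a constant factor for dense square tables with constant margins [5], but it can be exponentially wrong for other margins [1, 12]. Our sum runs over all margins, and neighbouring tables share them. The main step is therefore an upper bound that holds for arbitrary row sums. We expose the tables one column at a time, as in sequential importance sampling [6]. Large rows are controlled by the sharp Young inequality, used as in proofs of entropy power inequalities [7].

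## 2 The Problem

The NML distribution of a model class $\mathcal M$ is

$$P_{NML}(\mathbf x^n\mid\mathcal M)=\frac{P(\mathbf x^n\mid\hat\theta(\mathbf x^n,\mathcal M))}{\mathcal C_{\mathcal M}(n)},\qquad \mathcal C_{\mathcal M}(n)=\sum_{\mathbf y^n}P(\mathbf y^n\mid\hat\theta(\mathbf y^n,\mathcal M)),$$

where $\hat\theta$ denotes maximum likelihood parameters. A *Bayesian forest* $\mathcal F$ is a Bayesian network in which every node has at most one parent. Its model class depends only on the undirected graph. Let this graph have $m$ nodes and edge set $E$, and let the node $v$ have degree $d_v$ and $K_v\ge2$ values. Put

$$N=\max_v\Big(K_v+\sum_{u:\,uv\in E}K_u\Big).$$

We write $\mathcal C_{MN}(K,n)$ for the normalizing term of one $K$-valued variable. We write $\mathcal C_{NB}(v,n)$ for that of the Naive Bayes model whose root is $v$ and whose leaves are the neighbours of $v$. Our task is to compare $\mathcal C_{\mathcal F}(n)$ with the *product term*

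$$\widehat{\mathcal C}_{\mathcal F}(n)=\frac{\prod_v\mathcal C_{NB}(v,n)}{\prod_{uv\in E}\mathcal C_{MN}(K_uK_v,n)}.\tag{1}$$

Both are multiplicative over components and they agree on isolated nodes. In the proofs we may therefore assume that $\mathcal F$ is a tree with at least one edge.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. For $p\ge1$ we put $1/p'=1-1/p$. The centered normal density with variance $V$ is $\varphi_V$. Norms are taken over $\mathbb Z$ for sequences and over $\mathbb R$ for densities.

We use a large absolute constant $\ell_0$, which is chosen last. Only the constants in estimates for tables with at most $\ell_0$ columns, and hence those in the final bounds, depend on it.

## 3 Generating Functions and Bayesian Forests

We first collect properties of the multinomial term. Then we write the forest term as a sum over the value counts of the nodes.

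### 3.1 The Multinomial Normalizing Term

Let $b(x)=x^xe^{-x}/\Gamma(x+1)$, with $b(0)=1$. Standard bounds for the gamma function give

$$b(x)\asymp(1+x)^{-1/2},\qquad -1/x<(\log b)'(x)<0<(\log b)''(x)<1/x^2 .$$

The series $\mathcal B(z)=\sum_kb(k)z^k$ is the multinomial basic series of [13] with its argument divided by $e$. It satisfies [10]

$$a_K(k):=[z^k]\mathcal B^K=b(k)\,\mathcal C_{MN}(K,k),\qquad z\mathcal B'=\mathcal B^2(\mathcal B-1).$$

Differentiating $\mathcal B^j$ gives the known recurrence

$$a_{j+2}(k)-a_{j+1}(k)=(k/j)\,a_j(k).\tag{2}$$

For bounded $j$, convolution gives $a_j(k)\asymp(1+k)^{j/2-1}$.

For $K\ge2$ we also have [14]

$$\mathcal C_{MN}(K,n)=\sum_{k=0}^n\binom nk\frac{\Gamma(K-1+k)}{\Gamma(K-1)\,n^k}.$$

Equivalently,

$$\mathcal C_{MN}(K,x)=\frac{x^{K-1}}{\Gamma(K-1)}\int_0^\infty y^{K-2}e^{-xF(y)}\,dy,\qquad F(y)=y-\log(1+y).\tag{3}$$

We take (3) as the definition for real $x>0$. Its limit at $x=0$ is $1$.

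**Lemma 1.** *The function $g(x)=\log\mathcal C_{MN}(K,x)$ is concave, and $|g^{(j)}(x)|\le CK/x^j$ for $j=2,3,4$. There is an absolute constant $K_0$ such that for $K\ge K_0$,*

$$-g''(x)\ge cK/x^2\quad(x\ge K),\qquad a_K(k-1)\le e^{-c/(1+k/K)}a_K(k)\quad(k\ge1).$$

*Proof.* Put $M=K-1$. Integration by parts turns (3) into

$$\frac1{M!}\int_0^\infty\big(xF^{-1}(t/x)\big)^Me^{-t}\,dt.$$

Since $F^{-1}$ is concave, $xF^{-1}(t/x)$ is jointly concave in $(x,t)$. Marginals of log-concave functions are log-concave [16], so $g$ is concave.

Define $y_0>0$ by $xy_0^2=M(1+y_0)$, and substitute $y=y_0e^\tau$ in (3). This gives

$$g(x)=M\log(xy_0)-xF(y_0)-\log\Gamma(M)+\log\int_{\mathbb R}e^{-MI(\tau)}d\tau,$$

where $I$ is convex, $I(0)=0$, and

$$I'(\tau)=(e^\tau-1)\Big(1+\frac{e^\tau}{1+y_0e^\tau}\Big).$$

This formula shows that the first four derivatives of $I$ with respect to $\log y_0$ are $\mathcal O(I)$. Under the density proportional to $e^{-MI}$ we have $\mathbb Ee^{MI/2}\le2$, because $I(\tau)/2\ge I(\tau/2)$. Hence the first four derivatives of the last term of $g$ with respect to $\log y_0$ are bounded.

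Since $d\log y_0/d\log x=-(1+y_0)/(2+y_0)$, differentiation gives

$$g'=\log(1+y_0)-\frac{y_0}{1+y_0}+\mathcal O(1/x),\qquad g''=-\frac M{(2+y_0)x^2}+\mathcal O(1/x^2),$$

and two more differentiations give the remaining derivative bounds. For $x\ge K$ we have $y_0\le2$, which yields the lower bound on $-g''$.

The main term of $g'$ is $\asymp\log(1+M/x)$, and $x\log(1+M/x)\ge\log K$ for $x\ge1$. Thus $(g+\log b)'\ge c\log(1+K/x)$ for $x\ge1$ and large $K$. This proves the last claim for $k\ge2$. For $k=1$ use $a_K(1)/a_K(0)=K/e$. □

### 3.2 The Forest Normalizing Term in the Table Form

A *random table* with $\ell$ columns and row sums $r=(r_1,\dots,r_K)$ has independent rows. Row $i$ equals a given nonnegative integer vector $(y_1,\dots,y_\ell)$ of sum $r_i$ with probability $\prod_jb(y_j)/a_\ell(r_i)$. Let $P(h\mid r)$ be the probability that the vector of column sums is $h$. The columns are exchangeable. Given one column, the others form a random table with the reduced row sums.

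Order the nodes by nondecreasing $K_v$, breaking ties arbitrarily. Every neighbour of $v$ is then *earlier* or *later* than $v$. Let $d_v^+$ be the number of later neighbours, and put

$$\psi_v(x)=b(x)^{1-d_v^+}\prod_{w\text{ earlier}}\mathcal C_{MN}(K_w,x).$$

Here and below, such products run over the neighbours of $v$.

**Theorem 1.** *For a tree,*

$$b(n)\,\mathcal C_{\mathcal F}(n)=\sum_{(h^v)}\prod_v\Bigg(\prod_{j=1}^{K_v}\psi_v(h^v_j)\prod_{u\text{ later}}P(h^v\mid h^u)\Bigg),\tag{4}$$

*where each $h^v$ runs over the vectors of $K_v$ nonnegative integers with sum $n$.*

*Proof.* The sufficient statistics are the tables $(y^e_{ij})$ of pair counts on the edges $e$, with consistent margins $h^v$. The number of data sets with these statistics and their maximum likelihood are, respectively,

$$\frac{n!\prod_{v,j}(h^v_j!)^{d_v-1}}{\prod_{e,i,j}y^e_{ij}!}\qquad\text{and}\qquad\frac{\prod_{e,i,j}(y^e_{ij})^{y^e_{ij}}}{n^n\prod_{v,j}(h^v_j)^{(d_v-1)h^v_j}}.$$

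Both formulas follow by adding one leaf at a time. Their product is $b(n)^{-1}\prod b(y^e_{ij})\prod b(h^v_j)^{1-d_v}$.

If $u$ is a later neighbour of $v$, summing over the table of $uv$ with fixed margins gives $P(h^v\mid h^u)\prod_ia_{K_v}(h^u_i)$. Collecting the factors at each node gives (4). □

If we replace $P(h^v\mid h^u)$ by the unconditional probability $\prod_ja_{K_u}(h^v_j)/a_{K_uK_v}(n)$, the sum factorizes and we get exactly (1). The next two sections bound the cost of this replacement.

## 4 Column Sums of Random Tables

A column sum is a sum of independent entries, one from each row. We begin with a single entry.

### 4.1 One Entry

Define

$$\nu(x)=\tfrac12x\big(1+4x+\sqrt{1+4x}\big).$$

This function is increasing and convex, $\nu''$ is bounded, and $\nu(x)/x^2$ is decreasing. Moreover, $x(1+2x)\le\nu(x)\le x(1+3x)$.

**Lemma 2.** *Let $Y$ be an entry in a row of sum $R\ge1$ with $\ell>K_0$ columns. Its mean is $\mu=R/\ell$, its variance is $\nu(\mu)(1+\mathcal O(1/\ell))$, and its distribution $f$ satisfies*

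$$f(y+1)\le e^{-c/(1+\mu)}f(y),\qquad f(y)\le C\big((1+y)(1+\mu)\big)^{-1/2}.\tag{5}$$

*Proof.* The mean follows from exchangeability. Since $f(y)=b(y)a_{\ell-1}(R-y)/a_\ell(R)$, Lemma 1 gives the first inequality in (5).

Put $q_j=a_{j+1}(R)/a_j(R)$ and $q(x)=(1+\sqrt{1+4x})/2$. By (2), $q_j(q_{j+1}-1)=R/j$. The Cauchy–Schwarz inequality in (3) gives $jq_{j+1}\ge(j-1)q_j$. Together these imply $(1-1/j)q_j\le q(R/j)$. Inserting this bound for $q_{j-1}$ in $q_j=1+R/((j-1)q_{j-1})$ gives a matching lower bound, so

$$q_j=q(R/j)(1+\mathcal O(1/j)).$$

The second inequality in (5) now follows from $f(y)\le b(y)/q_{\ell-1}$.

Finally, $(z\,d/dz)^2\mathcal B=\mathcal B^3(3\mathcal B-2)(\mathcal B-1)$. With (2) this gives

$$\mathbb EY^2=R\Big(\frac{3(q_\ell+\mu)}{\ell+2}-\frac{2q_\ell}{\ell+1}\Big).$$

Subtracting $\mu^2$ gives the variance, since $\nu(\mu)=\mu(q(\mu)+2\mu)$. □

Call a nonnegative integer variable with mean $\mu>0$ *regular* if it satisfies (5). Rows of sum zero contribute nothing and are ignored. We need three consequences of regularity.

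First, (5) gives $\mathbb E[Y^je^{cY/(1+\mu)}]\le C\mu(1+\mu)^{j-1}$ for $1\le j\le4$; for $\mu<1$ use $f(1)\le\mu$. Tilting $f$ by $e^{ty}$, where $|t|\le c/(1+\mu)$ and $c$ is small, changes the mean by a bounded factor and preserves (5) with other constants.

Second, $f$ is decreasing, so $Y$ is uniform on $\{0,\dots,U\}$ for a random integer $U$. This is Khinchine's representation. As $\mathbb EU=2\mu$, the variance $V$ of $Y$ is at least $\mu(1+\mu)/3$. Thus $V\asymp\mu(1+\mu)$.

Third, for $0<s\le1$,

$$\mathbb E(1+sU^2)^{-1/2}\le\min\{(1+sV)^{-c},\,C(sV)^{-1/4}\}.\tag{6}$$

Indeed, $\Pr(U\le x)\le\Pr(Y\le x)\le C\sqrt{(1+x)/(1+\mu)}$, and summing over dyadic ranges of $U$ gives the second bound. The Paley–Zygmund inequality gives $\Pr(U\ge\max(1,\mu/2))\ge c\min(1,\mu)$. So the left side of (6) is also at most $1-c\min(1,sV)$. These two estimates imply the first bound.

### 4.2 A Local Limit Theorem

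The next lemma is the classical saddle-point expansion, with the uniformity that we need.

**Lemma 3.** *Let $Y$ be a sum of independent regular variables $Y_i$ with means $\mu_i\le\beta-1$ and variances $V_i$. Let $f$ be its distribution and $V$ its variance. Suppose $\Lambda=\beta^2/V$ is smaller than a suitable absolute constant, and write $z=(k-\mathbb EY)/\sqrt V$. Then $f(k)\le CV^{-1/2}e^{-|z|}$ for all $k$. For $|z|\le c\Lambda^{-1/2}$,*

$$\log f(k)=-\tfrac12\log(2\pi V)-\tfrac12z^2+\kappa(z^3-3z)+\mathcal O\big(\Lambda(1+z^4)\big),\tag{7}$$

*where $\kappa=\mathcal O(\sqrt\Lambda)$ does not depend on $k$. In the same range,*

$$|\mathbb E[Y_i-\mu_i\mid Y=k]|\le\frac{C(1+|z|)V_i}{\sqrt V},\qquad\mathbb E[(Y_i-\mu_i)^2\mid Y=k]\le CV_i.\tag{8}$$

*Proof.* For $|\theta|\le\pi$, the characteristic function of the uniform distribution on $\{0,\dots,U\}$ has modulus at most $(1+cU^2\theta^2)^{-1/2}$. By (6), the bound $V_i\le C\beta^2$ and the concavity of the logarithm,

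$$|\mathbb Ee^{i\theta Y}|\le(1+\beta^2\theta^2)^{-c/\Lambda}.$$

Fourier inversion gives $f\le C/\sqrt V$ and $|f(k+1)-f(k)|\le C/V$.

Let $\mathcal K(t)=\log\mathbb Ee^{tY}$. For complex $|t|\le c/\beta$, the moment bounds give $\mathcal K'''=\mathcal O(V\beta)$ and $\mathcal K''''=\mathcal O(V\beta^2)$. Therefore, for $|\theta|\le c/\beta$,

$$\operatorname{Re}\mathbb Ee^{i\theta(Y-\mathbb EY)}=e^{-V\theta^2/2}+\mathcal O\big((V\beta^2\theta^4+V^2\beta^2\theta^6)e^{-V\theta^2/4}\big).$$

If $\mathbb EY$ is an integer, inversion now gives $f(\mathbb EY)=(2\pi V)^{-1/2}(1+\mathcal O(\Lambda))$.

These estimates also hold for the tilted distributions $f_t(k)=f(k)e^{tk-\mathcal K(t)}$ with real $|t|\le c/\beta$. Taking $t=\pm V^{-1/2}$ proves the first claim.

For (7), choose $t$ with $\mathcal K'(t)=k$, so that $t=\mathcal O(|z|/\sqrt V)$. With $\kappa=\mathcal K'''(0)/(6V^{3/2})$, Taylor expansion gives

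$$\mathcal K(t)-tk=-z^2/2+\kappa z^3+\mathcal O(\Lambda z^4),\qquad\mathcal K''(t)=V\big(1+6\kappa z+\mathcal O(\Lambda z^2)\big).$$

The estimate of $f_t$ at its mean yields (7).

Tilting does not change the distribution conditional on $Y=k$, and it moves $\mu_i$ by $\mathcal O(|t|V_i)$. Let $g$ be the tilted distribution of $Y-Y_i$. It is bounded by $C/\sqrt V$ and is $C/V$-Lipschitz. Hence, under the tilt,

$$|\operatorname{Cov}(Y_i,g(k-Y_i))|\le CV_i/V,\qquad\mathbb E[(Y_i-\mu_i)^2g(k-Y_i)]\le CV_i/\sqrt V.$$

Dividing by $f_t(k)\ge c/\sqrt V$ gives (8). □

### 4.3 Arbitrary Row Sums

When a few rows are very large, a column sum is far from normal. We show that it is still essentially no more concentrated than it would be with equal rows, once small values are damped.

Let $K\ge L\ge\ell\ge2$ be integers, and let $\bar h\ge L$ be real. Put

$$\lambda=\bar h/K,\qquad\sigma^2=K\nu(\lambda),\qquad\omega(k)=\min\Big\{1,\,C_1\sqrt{(k+1)/\bar h}\Big\}.$$

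Here $C_1\ge2$ is an absolute constant, chosen so that $1/b$, divided by the exponential of the tangent to $-\log b$ at $\bar h$, is at most $\omega$. The bounds on $b$ in Section 3.1 make this possible. Note that

$$\sigma^2\ge\bar h\ge L,\qquad(1+\lambda)^2\le2\sigma^2/L,\qquad 2/K\le\sigma^2/\bar h^2\le4/L.\tag{9}$$

**Lemma 4.** *Consider a random table with $\ell$ columns and $K$ arbitrary row sums $R_i$ of total $s\ge\ell\bar h$. Let $f$ be the distribution of one column sum, and let $1\le p<\infty$.*

*(a) If $\ell>\ell_0$, then $\|\omega^{1/p'}f\|_p\le e^{C/\ell}\|\varphi_{\sigma^2}\|_p$.*

*(b) If $\ell\le\ell_0$, then $\|\omega^{1/p'}f\,\mathbf 1_{k\le s-\bar h}\|_p\le Cp^2K\bar h^{-1/p'}$.*

*Proof.* We may assume $p>1$. For (a) we use

$$\|\varphi_V\|_p=(2\pi V)^{-1/(2p')}p^{-1/(2p)}\ge(2\pi eV)^{-1/(2p')}.\tag{10}$$

Call row $i$ *heavy* if $\mu_i=R_i/\ell>A(1+\lambda)$, and *light* otherwise. The large constant $A$ is chosen below, before $\ell_0$. Let $\varepsilon\ge0$ be minimal with $\sum_{\rm light}\mu_i\ge(1-\varepsilon)\bar h$. Then $\sum_{\rm heavy}\mu_i\ge\varepsilon\bar h$, so

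$$W:=\sum_{\rm heavy}V_i\ge cA\varepsilon\sigma^2.$$

*The heavy rows.* Represent the entries as uniform variables on $\{0,\dots,U_i\}$, and put $Q=1+\sum_{\rm heavy}U_i^2$. We claim

$$\Pr(Q\le tW)\le Ct^{1/4}\qquad(t>0).\tag{11}$$

We may assume $tW\ge1$. Put $x_i=V_i/(tW)$ for the heavy rows, so that $\sum x_i=1/t$. By Markov's inequality and (6), the probability is at most

$$e\prod_i\mathbb Ee^{-U_i^2/(tW)}\le e\prod_i\min\{(1+x_i)^{-c},\,Cx_i^{-1/4}\}.$$

If some $x_i\ge4c/t$, its factor proves (11). Otherwise concavity gives $\prod(1+x_i)^{-c}\le(1+4c/t)^{-1/4}$, which also proves (11). The constants here do not depend on $A$.

A log-concave distribution on $\mathbb Z$ with variance $V$ is bounded by $C(1+V)^{-1/2}$ [3]. Hence a sum of independent uniform variables on $\{0,\dots,U_i\}$ has point probabilities at most $C(1+\sum U_i^2)^{-1/2}$.

*The case $\varepsilon>1/8$.* The value $k$ is possible only if $\sum U_i\ge k$, the sum being over all rows. Then $1+\sum U_i^2\ge D^2$, where $D^2=1+\max(k,k^2/K)$. Summing (11) over dyadic ranges gives

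$$f(k)\le C\,\mathbb E\max(Q,D^2)^{-1/2}\le CD^{-1/2}W^{-1/4}.$$

Since $\sigma^2\asymp\bar h+\bar h^2/K$, we have $D\ge c\,\omega(k)^2\sigma$. Thus $\omega f\le CA^{-1/4}/\sigma\le(2\pi e\sigma^2)^{-1/2}$ for large $A$. The claim follows from $\|\omega^{1/p'}f\|_p\le\|\omega f\|_\infty^{1/p'}$ and (10).

*The case $\varepsilon\le1/8$.* Write $f=f_0*f_1$, where $f_0$ comes from the light rows and $f_1$ from the heavy rows. By Lemma 2 and the properties of $\nu$, the variance of $f_0$ is

$$V\ge(1-C/\ell)K\nu((1-\varepsilon)\lambda)\ge(1-C/\ell)(1-2\varepsilon)\sigma^2.$$

By (9), Lemma 3 applies to $f_0$ with $\Lambda=\mathcal O(A^2/L)$. We absorb the skewness by the change of variable

$$T(z)=z+3\kappa-\frac{\log\cosh(4\kappa z)}{8\kappa}=z-\kappa(z^2-3)+\mathcal O(|\kappa|^3z^4),$$

with $T(z)=z$ if $\kappa=0$. Use (7) for $|z|\le\Lambda^{-1/8}$ and the exponential bound of Lemma 3 elsewhere. This gives $f_0\le H$ on the integers, where

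$$H(k)=V^{-1/2}\Big(\varphi_1(T(z))+\frac{C\Lambda}{\cosh(z/2)}\Big)$$

is defined for all real $k$.

We have $T'(z)=1-\frac12\tanh(4\kappa z)$. With $y=T(z)$ it follows that $dz/dy=1+2\kappa y+\mathcal O(\kappa^2(1+y^2))$. The odd term integrates to zero against $\varphi_1(y)^q$. Therefore, uniformly in $q\ge1$,

$$\|H\|_q\le e^{C\Lambda}\|\varphi_V\|_q\le e^{C/\ell}\|\varphi_{(1-2\varepsilon)\sigma^2}\|_q.\tag{12}$$

To pass from sums to integrals we use a consequence of Jensen's inequality. If $(\log J)''\ge-\eta$ on $[x-\frac12,x+\frac12]$, then

$$J(x)\le e^{\eta/24}\int_{x-1/2}^{x+1/2}J.\tag{13}$$

A global bound $(\log J)''\ge-\eta$ is preserved under positive mixtures of translates, because sums of log-convex functions are log-convex. Since $T'$ and $TT''$ are bounded, $(\log H)''\ge-C/V$.

Let $\bar f_1$ equal $f_1(j)$ on $[j-\frac12,j+\frac12)$. Applying (13) first to $H$ and then to $(H*\bar f_1)^p$ gives

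$$\|f\|_p\le e^{C/V}\|H*\bar f_1\|_p.$$

Here $1/V=\mathcal O(1/\ell)$. If $\varepsilon=0$, the claim follows from (12).

Otherwise define $q$ and $r$ by $1/q'=(1-2\varepsilon)/p'$ and $1/r'=2\varepsilon/p'\le1/4$. By (11), $\mathbb EQ^{-1/8}\le CW^{-1/8}$. Conditioning on the $U_i$ and using Jensen's inequality and (10), we get, for large $A$,

$$\|\bar f_1\|_r\le\mathbb E(C/Q)^{1/(2r')}\le(C/W)^{1/(2r')}\le\|\varphi_{2\varepsilon\sigma^2}\|_r.$$

The sharp Young inequality [2, 4] states that, when $1/q'+1/r'=1/p'$, the ratio $\|F*G\|_p/(\|F\|_q\|G\|_r)$ is maximized by normal densities with variances in the ratio $1/q':1/r'$. The densities $\varphi_{(1-2\varepsilon)\sigma^2}$ and $\varphi_{2\varepsilon\sigma^2}$ are such a pair. With (12) we obtain $\|H*\bar f_1\|_p\le e^{C/\ell}\|\varphi_{\sigma^2}\|_p$, which proves (a).

*Part (b).* For bounded $\ell$, an entry of a row with sum $R$ has distribution at most $Cb(y)b(R-y)$. Let $R_1\ge R_2$ be the two largest row sums.

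If $\min(k,s-k)\ge2KR_2$, the first row must put at least $k/2$ into the column and at least $(s-k)/2\ge\bar h/2$ outside it. Then $\omega(k)f(k)\le C/\bar h$. These $k$ contribute at most $(C/\bar h)^{1/p'}$ to the norm.

For the other $k\le s-\bar h$ we have $R_2\ge1$ and $\omega(k)\le C\sqrt{KR_2/\bar h}$. With $q=2p/(p+1)$, the $q$-norm of $b(y)b(R-y)$ is at most $CpR^{-1/(2p')}$. Young's inequality on $\mathbb Z$ therefore gives $\|f\|_p\le Cp^2(R_1R_2)^{-1/(2p')}$. Since $R_1\ge\bar h/K$, the claim follows. □

### 4.4 Tables with Few Columns

We also need a lower bound when only a bounded number of columns remains.

**Lemma 5.** *Let $2\le\ell\le\ell_0$, and let $R$ consist of $K\ge2$ row sums of total $s\ge1$. If $h$ is a count vector of length $\ell$ with sum $s$ and $|h_j-s/\ell|<\max\{1,s/(4\ell K)\}$ for all $j$, then*

$$P(h\mid R)\ge K^{-C}s^{1-\ell}.$$

*Proof.* Reserve the $M$ largest rows, or all rows if $K\le M$. The constant $M$ is chosen below. Let $\rho$ be the largest unreserved row sum, and let $Z$ be the centered vector of column sums of the unreserved rows. We first show, by Esseen's smoothing argument, that

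$$\Pr(|Z|\le C_2\rho)\ge K^{-C},\tag{14}$$

with $C_2$ independent of $M$. This is trivial if the unreserved rows are absent or zero.

Put $Z'=Z/(B\rho)$ for a large constant $B$. By exchangeability, its covariance on the hyperplane of zero sum is $V$ times the identity, with $V\le K$. Its independent summands have norm at most $1/B$. So for $|\theta|\le1$ in this hyperplane,

$$\mathbb Ee^{i\theta\cdot Z'}=\exp\big(-\tfrac12V|\theta|^2(1+\mathcal O(1/B))\big).$$

Fix a nonzero Schwartz function $\Phi\ge0$ on the hyperplane whose Fourier transform is nonnegative and supported in the unit ball. Put $\pi_0=(1+V)^{-(\ell-1)/2}$. Fourier inversion gives $\mathbb E\Phi(Z'-a)\le C\pi_0$ for all $a$, and $\mathbb E\Phi(Z')\ge c\pi_0$ if $B$ is large.

The first bound shows that every unit ball has probability at most $C\pi_0$. Since $\Phi$ decays rapidly, at least half of $\mathbb E\Phi(Z')$ comes from a ball of constant radius. This proves (14).

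Take $M\ge4\ell C_2$, and let $s'\ge\max(M\rho,s/K)$ be the total of the reserved rows. On the event in (14), these rows must supply integer column sums

$$h'_j>\frac{3s'}{4\ell}-\max\Big\{1,\frac{s'}{4\ell}\Big\}.$$

These numbers are nonnegative, and they are at least $s'/(2\ell)$ if $s'\ge4\ell$.

Let $R_1$ be the largest row sum. We claim that there are at least $c\prod_{i\ge2}(1+R_i)^{\ell-1}$ ways to fill the reserved rows, where the product runs over those rows. If $s'<4\ell$, a single table suffices.

Otherwise start from a table with the required margins and with entries at least $\lfloor R_ih'_j/s'\rfloor$. For $i\ge2$ and $j<\ell$, choose any integer in $[0,R_i/(4\ell^2M)]$. Add it to the entries $(i,j)$ and $(1,\ell)$, and subtract it from $(i,\ell)$ and $(1,j)$. The resulting tables are distinct and nonnegative, which proves the claim.

Each such table has probability at least $c\prod_{i\ge1}(1+R_i)^{1-\ell}$. Combining this with (14) proves the lemma. □

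## 5 Computation of the Forest Normalizing Term

We now sum out the nodes in (4), from the earliest to the latest. Throughout this section we assume

$$n\ge\min(K_u,K_v)^2\quad\text{for every edge }uv.\tag{15}$$

### 5.1 Summing Out One Node

Fix a node $v$, and write $L=K_v$, $d=d_v$, $d^+=d_v^+$ and $\bar h=n/L$. Given the counts $h^u$ of its later neighbours, put

$$S_v=\sum_h\prod_{j=1}^L\psi_v(h_j)\prod_{u\text{ later}}P(h\mid h^u).$$

Call a count vector $h$ of $v$ *balanced* if

$$\sum_j(h_j-\bar h)^2\le A_0\,n\Big(1+\frac n{LK_w}\Big)$$

for every earlier neighbour $w$ with $K_w>\ell_0$. Here $A_0$ is a large absolute constant, independent of $\ell_0$. Let $S_v^{\rm bal}$ be the part of $S_v$ that comes from balanced vectors.

We define a reference value $G_v$ that depends only on $n$, on $L$, and on the numbers of values of the earlier and later neighbours. If $d^+=0$, let $G_v=S_v$.

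Suppose $d^+\ge1$, so that $\bar h\ge L$ by (15). The factors $1/b$ and $\mathcal C_{MN}(K_w,\cdot)$ of $\psi_v$ are log-concave. Divide each by the exponential of the tangent to its logarithm at $\bar h$. Let $\psi$ be the product of all these normalized factors, and let $\psi_0$ be the product of those belonging to neighbours with $K_w\ge K_0$. Since $\sum h_j=L\bar h$,

$$\prod_j\psi_v(h_j)=\psi_v(\bar h)^L\prod_j\psi(h_j),\qquad\psi\le\omega^{d^+-1}\psi_0\le1.$$

Put $\gamma_0=-(\log\psi_0)''(\bar h)$. By Lemma 1, $\gamma_0\asymp\bar h^{-2}\sum K_w$, the sum being over the factors of $\psi_0$. For $|\delta|\le3\bar h/4$, the same lemma gives

$$\begin{aligned}\log\psi_0(\bar h+\delta)&=-\tfrac12\gamma_0\delta^2+\alpha\delta^3+\mathcal O(\gamma_0\delta^4/\bar h^2),\qquad|\alpha|\le C\gamma_0/\bar h,\\ \log\psi(\bar h+\delta)&=\log\psi_0(\bar h+\delta)+\mathcal O(d\delta^2/\bar h^2).\end{aligned}\tag{16}$$

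For a later neighbour $u$ let $\sigma_u^2=K_u\nu(\bar h/K_u)$, and define

$$\gamma=\gamma_0+\sum_u\sigma_u^{-2},\qquad\Pi=\sqrt{2\pi/\gamma}\,\prod_u(2\pi\sigma_u^2)^{-1/2},\qquad G_v=\psi_v(\bar h)^L\,\Pi^{L-1}.$$

From (9) and $K_w\le L\le\bar h$ we get

$$\gamma\le Cd/L,\qquad L/4\le\gamma\bar h^2\le CN,\qquad\Pi=\bar h^{\,1-d^+}N^{\mathcal O(d)}.\tag{17}$$

**Theorem 2.** *Assume (15). For all counts of the later neighbours, $S_v\le N^{Cd}G_v$.*

*Proof.* We may assume $d^+\ge1$. Write $s_\ell=h_1+\dots+h_\ell$. By the cycle lemma, some cyclic shift of $h$ satisfies $s_\ell\ge\ell\bar h$ for all $\ell$: start just after a minimum of $s_\ell-\ell\bar h$. The summand is symmetric in $h$, so we may impose this condition at the cost of a factor $L$.

Expose the columns of the $d^+$ independent tables simultaneously, in the order $L,L-1,\dots,1$. When $\ell$ columns remain, let $f_u$ be the conditional distribution of the next column sum in table $u$. It suffices to bound

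$$X_\ell=\sum_{k\le s_\ell-\bar h}\psi(k)\prod_uf_u(k)\qquad(2\le\ell\le L)$$

uniformly over all remaining row sums of total $s_\ell\ge\ell\bar h$. The last column contributes at most $1$.

Let $\ell>\ell_0$. Put $p_u=\gamma\sigma_u^2$ and $p_0=\gamma/\gamma_0$. The reciprocals of these exponents sum to $1$, so Hölder's inequality gives

$$X_\ell\le\Big(\sum_k\frac{\psi_0(k)^{p_0}}{\omega(k)}\Big)^{1/p_0}\prod_u\|\omega^{1/p_u'}f_u\|_{p_u}.$$

If $\gamma_0=0$, the first factor is absent. Otherwise we estimate its sum by Laplace's method.

By (16) and concavity, $\psi_0(\bar h+\delta)^{p_0}\le\exp(-c\gamma\min(\delta^2,\bar h|\delta|))$. The terms with $|\delta|>\bar h/2$ thus sum to $\mathcal O(\bar he^{-c\gamma\bar h^2})$. In the remaining range $\omega=1$, and (13) replaces the sum by an integral at the cost $e^{C\gamma}$. When we expand the integrand by (16), the term linear in $\alpha$ is odd and integrates to zero. The other terms give a relative error $\mathcal O(1/(\gamma\bar h^2))$. By (17), the sum is at most $e^{Cd/L}\sqrt{2\pi/\gamma}$.

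Lemma 4(a) now gives

$$X_\ell\le e^{Cd/\ell}\,\|e^{-\gamma_0x^2/2}\|_{p_0}\prod_u\|\varphi_{\sigma_u^2}\|_{p_u}=e^{Cd/\ell}\,\Pi.$$

The equality holds because Hölder's inequality is tight for these Gaussian functions, whose product integrates to $\Pi$.

For $\ell\le\ell_0$, use Hölder's inequality with all exponents equal to $d^+$. Lemma 4(b) and (17) give $X_\ell\le N^{Cd}\Pi$. Multiplying the bounds over $\ell$ proves the theorem. □

**Theorem 3.** *Assume (15). If the counts of all later neighbours are balanced, then $S_v^{\rm bal}\ge N^{-Cd}G_v$.*

*Proof.* *No later neighbours.* Let $K$ be the largest number of values of an earlier neighbour. If $K\le\ell_0$, every vector is balanced. Otherwise draw $h$ with probability proportional to $\prod_j\psi_v(h_j)$, and condition on $h_1+h_2=s$.

Then $h_1$ has weights $a_K(k)a_K(s-k)$ multiplied by a symmetric log-concave function. This function is nonincreasing in $|k-s/2|$, so it cannot increase the second moment about $s/2$. Without it, $h_1$ is the sum of $K$ negatively correlated entries in a row of $2K$ entries with sum $s$. By Lemma 2,

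$$2\operatorname{Var}h_1\le\mathbb E(h_1-h_2)^2\le C\,\mathbb E(s+s^2/K)\le C\Big(\bar h+\frac{\bar h^2+\operatorname{Var}h_1}K\Big).$$

As $K$ is large, $\operatorname{Var}h_1\le C\bar h(1+\bar h/K)$. Markov's inequality gives $S_v^{\rm bal}\ge G_v/2$. From now on assume $d^+\ge1$.

*The last columns.* Let $\ell_1=\min(L,\ell_0)$. Suppose that $\ell_1$ columns with total $s$ remain. If $L\le\ell_0$ then $s=n$. Otherwise assume $|s/\ell_1-\bar h|\le\gamma^{-1/2}+1$. Restrict these columns to

$$|h_j-s/\ell_1|<\max\{1,s/(4\ell_1N)\}.$$

There are at least $c(s/N)^{\ell_1-1}$ choices, and $s\asymp\bar h$. By (16) and (17), each choice has $\psi(h_j)\ge e^{-Cd}$. By Lemma 5, these columns contribute at least

$$N^{-Cd}\,\Pi^{\ell_1-1},\tag{18}$$

whatever the remaining row sums are. This settles the case $L\le\ell_0$, so assume $L>\ell_0$.

*Choosing the other column sums.* For $\ell_0<\ell\le L$, let $\zeta_\ell$ be independent standard normal variables and put $\eta_\ell=\zeta_\ell/\sqrt\gamma$. For $\ell_0\le\ell\le L$ define

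$$\Delta_\ell=-\sum_{j>\ell}\frac{\eta_j}{j-1},\qquad x_\ell=\ell(\bar h+\Delta_\ell),\qquad s_\ell=\lfloor x_\ell+t_\ell\rfloor=x_\ell+\varepsilon_\ell,$$

where the $t_\ell$ are independent and uniform on $[0,1)$. Given $\zeta$, the rounding errors $\varepsilon_\ell$ are independent, centered and bounded by $1$. Also $\mathbb E\Delta_\ell^2\le C/(\gamma\ell)$. The column sums $h_\ell=s_\ell-s_{\ell-1}$ satisfy

$$h_\ell-\bar h=\eta_\ell+\Delta_\ell+\varepsilon_\ell-\varepsilon_{\ell-1},\qquad h_\ell-\frac{s_\ell}\ell=\eta_\ell+\varepsilon_\ell',$$

where $\varepsilon'_\ell=(1-1/\ell)\varepsilon_\ell-\varepsilon_{\ell-1}$.

Let $\mathcal E$ be the event that $|\zeta_\ell|\le\ell^{1/20}$ and $|\Delta_\ell|\le\gamma^{-1/2}$ for all $\ell$, and that $\sum\zeta_\ell^2\le4L$. For large $\ell_0$ we have $\Pr(\mathcal E)\ge1/2$, and $|h_\ell-\bar h|\le\bar h/2$ on $\mathcal E$. On this event, every completion used in (18) satisfies

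$$\sum_j(h_j-\bar h)^2\le CL(\gamma^{-1}+1+\bar h^2/N^2)\le CL\sigma_u^2\le Cn\Big(1+\frac n{LK_u}\Big)$$

for a later neighbour $u$, with $C$ independent of $\ell_0$. Since $K_u\ge K_w$ for every earlier neighbour $w$, these vectors are balanced.

Let $P_u$ be the probability that the columns $\ell>\ell_0$ of table $u$ have the sums $h_\ell$. We will prove that on $\mathcal E$,

$$\sum_\ell\log\psi(h_\ell)\ge-\frac{\gamma_0}2\sum_\ell\eta_\ell^2-D_0,\qquad\log P_u\ge\sum_\ell\log\varphi_{\sigma_u^2}(\eta_\ell)-D_u.\tag{19}$$

The sums run over $\ell_0<\ell\le L$, and the errors are nonnegative with

$$\mathbb E[D_0\mathbf 1_{\mathcal E}]\le Cd\log L,\qquad\mathbb E[D_u\mathbf 1_{\mathcal E}]\le C\log L.$$

This suffices. The map $\eta\mapsto(x_{\ell_0},\dots,x_{L-1})$ preserves volume, and rounding has cells of volume one. Hence the sum of the weights $\prod\psi(h_\ell)\prod P_u$ over the vectors arising on $\mathcal E$ is at least the expectation, on $\mathcal E$, of the weight divided by the density of $\eta$. By (19) and Jensen's inequality this is at least

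$$\Pi^{L-\ell_0}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-D_0-\sum_uD_u}\big]\ge L^{-Cd}\,\Pi^{L-\ell_0}.$$

Multiplying by (18) gives the theorem.

*The first inequality in (19).* Insert $\delta=\eta_\ell+\rho_\ell$ in (16), where $\rho_\ell=\Delta_\ell+\varepsilon_\ell-\varepsilon_{\ell-1}$.

By orthogonality, $\gamma\sum\eta_\ell\rho_\ell$ has second moment $\mathcal O(\log L+\gamma L)$. The same bound holds for $\gamma\sum\mathbb E\rho_\ell^2$. The sum $\alpha\sum\eta_\ell^3$ has second moment $\mathcal O(L/(\gamma\bar h^2))$. The rest of the cubic term has expected absolute value at most

$$C\frac\gamma{\bar h}\sum_\ell\mathbb E\big(\eta_\ell^2|\rho_\ell|+|\rho_\ell|^3\big)\le C\sum_\ell\Big(\frac1{\sqrt{L\ell}}+\frac{1+\gamma}{\bar h}\Big)\le Cd.$$

The two remainders in (16) have expected total $\mathcal O(d)$. With (17), this proves the bound on $D_0$.

*The second inequality in (19).* Fix $u$, and write $K=K_u$, $\sigma=\sigma_u$ and $\lambda=\bar h/K$. Generate the columns $L,\dots,\ell_0+1$ in turn. Each is drawn given the remaining row sums $R_i$ and conditioned to have the sum $h_\ell$. Let $f_\ell$ be the distribution of its sum before this conditioning. Then, on $\mathcal E$,

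$$P_u=\mathbb E\Big[\prod_\ell f_\ell(h_\ell)\Bigm|\zeta,t\Big].\tag{20}$$

At step $\ell$ put $\mu_i=R_i/\ell$ and

$$\chi_\ell=\sigma^{-2}\sum_i(\mu_i-\lambda)^2.$$

As $h^u$ is balanced, $\chi_L\le A_0/L$. Stop the process before step $\ell$ if $\chi_\ell>\ell^{-1/2}$, $|\Delta_\ell|>\gamma^{-1/2}$ or $|\zeta_\ell|>\ell^{1/20}$.

Consider a step that is carried out, and put $\epsilon_\ell=1/\ell+\chi_\ell+|\Delta_\ell|/\bar h$. We have $\sum(\mu_i-\lambda)=\Delta_\ell+\varepsilon_\ell/\ell$ and $\max\mu_i\le\lambda+\sigma\sqrt{\chi_\ell}$. Lemma 2, Taylor expansion of $\nu$ at $\lambda$, and (9) give, in the notation of Lemma 3,

$$V=\sigma^2(1+\mathcal O(\epsilon_\ell)),\qquad\Lambda\le C(1/L+\chi_\ell),\qquad\sum_iV_i^2\le C\sigma^4(1/L+\chi_\ell^2).\tag{21}$$

Since $\gamma\ge\sigma^{-2}$, the standardized value of $h_\ell$ is $\mathcal O(1+|\zeta_\ell|)$. It lies in the range of (7) and (8), because $\Lambda\le C\ell^{-1/2}$.

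If the column has entries $Y_i$, the step changes $\mu_i$ to $\mu_i-(Y_i-\mu_i)/(\ell-1)$. By (8), (21) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E[\chi_{\ell-1}\mid R,\zeta,t]&\le\chi_\ell+\frac{C(1+|\zeta_\ell|)}\ell\sqrt{\chi_\ell}\,\big(L^{-1/2}+\chi_\ell\big)+\frac C{\ell^2}\\&\le\Big(1+\frac CL+\frac C{\ell^{6/5}}\Big)\chi_\ell+\frac{C(1+\zeta_\ell^2)}{\ell^2}.\end{aligned}$$

The product of the growth factors is bounded. Freeze $\chi$ when the process stops. Averaging over $\zeta$ then gives $\mathbb E\chi_\ell\le C/\ell$. By (17), also $\mathbb E\epsilon_\ell\le C/\ell$.

For fixed $\zeta\in\mathcal E$ and $t$, the additive terms from the steps $\ell>j$ sum to $\mathcal O(j^{-9/10})$. The maximal inequality for nonnegative supermartingales gives

$$\Pr\Big(\max_{\ell\ge j}\chi_\ell>(2j)^{-1/2}\Bigm|\zeta,t\Big)\le Cj^{-2/5}.$$

Sum this over $j=\ell_0,2\ell_0,4\ell_0,\dots$. For large $\ell_0$, the process runs to the end with conditional probability at least $1/2$.

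By (7) and (21), every step that is carried out satisfies

$$\log f_\ell(h_\ell)=\log\varphi_{\sigma^2}(\eta_\ell)-\frac{\eta_\ell\varepsilon_\ell'}{\sigma^2}+\kappa_\ell(z_\ell^3-3z_\ell)+\mathcal O\big(\epsilon_\ell(1+\zeta_\ell^4)\big),$$

where $z_\ell=\eta_\ell/\sqrt V$. The row sums at step $\ell$ and $\Delta_\ell$ are independent of $\zeta_\ell$. So the remainders have expected total $\mathcal O(\log L)$.

The restriction on $\zeta_\ell$ is symmetric. Hence the terms containing $\kappa_\ell$, summed over the steps carried out, form a martingale with second moment $\mathcal O(\log L)$. The full sum of the rounding terms $\eta_\ell\varepsilon'_\ell/\sigma^2$ has second moment $\mathcal O(L/\sigma^2)=\mathcal O(1)$.

Now restrict (20) to the runs that are not stopped and apply Jensen's inequality. This costs $\log2$ and at most doubles the expected absolute errors. The bound on $D_u$ follows. □

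### 5.2 The Product Formula

We can now prove the main theorem.

**Theorem 4.** *There is an absolute constant $C$ such that, for every Bayesian forest and every $n$ with $n\ge\min(K_u,K_v)^2$ on all edges $uv$,*

$$\Big|\log\mathcal C_{\mathcal F}(n)-\sum_v\log\mathcal C_{NB}(v,n)+\sum_{uv\in E}\log\mathcal C_{MN}(K_uK_v,n)\Big|\le C\,|E|\log N.$$

*Proof.* Sum out the nodes of the tree in (4) in increasing order. When we reach $v$, the factors of its earlier neighbours have been replaced by constants, so $h^v$ occurs only in its own factor. Theorem 2 gives an upper bound. Restricting all counts to be balanced and using Theorem 3 gives a lower bound. Thus

$$b(n)\,\mathcal C_{\mathcal F}(n)=N^{\mathcal O(|E|)}\prod_vG_v.\tag{22}$$

Apply (22) to the star formed by $v$ and its neighbours, in the inherited order. The centre has the same $G_v$ as in $\mathcal F$. An earlier leaf has reference value $1$, and a later leaf $u$ has reference value $\sum_h\prod_ia_{K_v}(h_i)=a_{K_uK_v}(n)$. Hence

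$$b(n)\,\mathcal C_{NB}(v,n)=N^{\mathcal O(d_v)}\,G_v\prod_{u\text{ later}}b(n)\,\mathcal C_{MN}(K_uK_v,n).\tag{23}$$

Multiply (23) over all $v$. Every edge occurs once, and a tree has one more node than edges. So $b(n)\widehat{\mathcal C}_{\mathcal F}(n)=N^{\mathcal O(|E|)}\prod_vG_v$, and comparison with (22) finishes the proof. □

When all variables have the same number of values, the dependence on the shape of the tree becomes explicit.

**Corollary.** *Let $\mathcal F$ be a tree on $m\ge2$ variables with $K$ values each, and suppose $\lambda=n/K^2\ge1$. Then*

$$\log\mathcal C_{\mathcal F}(n)=(m-1)\log\mathcal C_{MN}(K^2,n)-\frac{K-1}2\Big((m-2)\log\frac{\nu(\lambda)}\lambda+\sum_v\log d_v\Big)+\mathcal O(m\log N).$$

*Proof.* Evaluate each Naive Bayes term by (23), placing its root first in the order. With $d=d_v$ and $\sigma^2=K\nu(\lambda)$, we have $\psi_v=b^{1-d}$ and $\Pi=(2\pi\sigma^2)^{(1-d)/2}d^{-1/2}$. Since $\bar h\ge K$, Stirling's formula gives $b(n)b(\bar h)^{-K}\asymp K^{-1/2}(2\pi\bar h)^{(K-1)/2}$. Also $\sigma^2/\bar h=\nu(\lambda)/\lambda$. Therefore

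$$\log\mathcal C_{NB}(v,n)=d\log\mathcal C_{MN}(K^2,n)-\frac{K-1}2\Big((d-1)\log\frac{\nu(\lambda)}\lambda+\log d\Big)+\mathcal O(d\log N).$$

Insert this in Theorem 4. □

All these trees have the same number of parameters, but the NML distinguishes them through $\sum\log d_v$. For example, $\log\mathcal C_{\mathcal F}(n)$ for the star exceeds that for the path by

$$\frac{K-1}2\log\frac{2^{m-2}}{m-1}+\mathcal O(m\log(mK)).$$

### 5.3 The Algorithm

It remains to evaluate (1). Steps 2–4 below are the Naive Bayes algorithm of [13].

**Theorem 5.** *If $n\ge\min(K_u,K_v)^2$ on all edges, the following algorithm computes $\mathcal C_{\mathcal F}(n)$ within a factor $N^{C|E|}$. It uses $\mathcal O(mn^2+N^2)$ arithmetic operations.*

1. *Use (2) to tabulate $\mathcal C_{MN}(K,k)$ for $K\le N$ and $k\le n$, and $\mathcal C_{MN}(K,n)$ for $K\le N^2$.*
2. *For every node $v$, form the series $\sum_{k=0}^n\frac{k^k}{k!}\big(\prod_{u:\,uv\in E}\mathcal C_{MN}(K_u,k)\big)z^k$.*
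3. *Raise it to the power $K_v$, modulo $z^{n+1}$, with the Miller formula.*
4. *Multiply the coefficient of $z^n$ by $n!/n^n$ to get $\mathcal C_{NB}(v,n)$.*
5. *Return the product term (1).*

*Proof.* By Theorems 1 and 2 of [13], steps 2–4 compute $\mathcal C_{NB}(v,n)$ exactly in $\mathcal O(d_vn+n^2)$ operations. Step 1 takes $\mathcal O(n^2+nN+N^2)$ operations, and step 5 takes $\mathcal O(m)$. The accuracy follows from Theorem 4. □

The maximum likelihood of the observed data is read from its pair counts. Under the same assumption we therefore obtain the stochastic complexity $-\log P_{NML}(\mathbf x^n\mid\mathcal F)$ within $C|E|\log N$. All steps can be carried out in exact rational arithmetic, which avoids the floating point instability of the Miller formula reported in [13].

## 6 Concluding Remarks

We have shown that the NML normalizing term of a Bayesian forest factorizes into Naive Bayes and multinomial terms, up to $\mathcal O(\log N)$ bits per edge, whenever $n\ge\min(K_u,K_v)^2$ on every edge. In particular, this holds whenever there are at least as many data vectors as cells in each pairwise table. In this range, the stochastic complexity can be approximated in deterministic polynomial time for arbitrary numbers of values, with an error bound independent of the data size.

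We have not made the absolute constant explicit, and we do not know whether $\log N$ is the best possible order of the error. The proof also does not cover smaller data sets. It uses the assumption on $n$ to control the errors of a normal approximation over all columns, and a compound Poisson approximation may be more suitable below that threshold.
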